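# Large deviations of the update schedule and global convergence of Langevin descent-ascent in zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin descent-ascent is the basic particle method for finding mixed equilibria in continuous zero-sum games, and its mean-field limit is known to cycle for some games. We show that global convergence is restored if each player's update is dropped with an arbitrarily small fixed probability, or if a coin decides which player moves next. For every smooth two-player game on a torus, every temperature and every initial condition, the Euler scheme with small step $h$ and $n\ge C/h$ particles then has long-run error $O(h+n^{-1/2})$ with respect to the regularised equilibrium. This holds although its scaling limit is still the non-convergent equation. The reason is a large deviation principle with speed $1/h$, under which the equilibrium can be approached at bounded cost but cannot be left at finite cost. We also identify the optimal exponent, at speed $h^{-1}\log(nh)$, for the long-run probability of being away from equilibrium.

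*Keywords:* Large deviations; minmax games; mixed Nash equilibrium; interacting particle system; joint spectral radius.

## 1. Introduction

Several training problems in machine learning, most prominently that of generative adversarial networks, are zero-sum games with no convexity-concavity. Such games need not have pure equilibria. This has led to methods that search for mixed equilibria, with each strategy represented by a collection of particles [HLC19, DEJ+20]. The simplest is the Langevin descent-ascent dynamics of [DEJ+20]. Its mean-field limit has a single stationary point, the entropy-regularised mixed Nash equilibrium, and Wang and Chizat [WC24] asked whether every solution converges to it.

Mourrat and Pillaud-Vivien [MP26] showed that the answer is no; see [SSMC26] for the adaptation to the torus. Convergence does hold locally [SSMC26, WC26]. For general games, global convergence has been obtained by changing the mean-field equation, for instance through a separation of time scales [MY22, Lu23] or by averaging past gradients [KYO+24, LM25]. For the unmodified system with $n$ particles, Seo, Shin, Monmarché and Choi [SSMC26] prove stability up to times $e^{cn}$ when the particles start near equilibrium. They point out that it is unknown whether the time spent near a periodic orbit is negligible in the long run.

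Nilsson and Nyquist [NN22] proved a finite-horizon large deviation principle (LDP), with speed $n$, for this particle system and its Nikaidô-Isoda (NI) error. They suggested that large deviations could provide an approach to the problem of Wang and Chizat, and that rate functions could be used to compare algorithms. In this paper we follow up on both suggestions. The starting point is that two algorithms with the same law of large numbers can have different large deviations, and it is the latter that govern the long run.

We keep the drift, the noise, the temperature and the equal learning rates of [DEJ+20], and let chance decide which players update during each turn of length $h$. We obtain three results.

1. If $nh\to\infty$, the algorithm satisfies an LDP with speed $1/h$. The rate function vanishes only on the usual mean-field flow (Theorem 3.1).
2. Nevertheless, the algorithm converges for every smooth two-player game and every initial condition. With Euler step $\delta\le h$, the empirical measures $\gamma^n_t$ and the equilibrium $\gamma^*$ satisfy
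$$\mathbb E|NI(\gamma^n_t)-NI(\gamma^*)|\le C(\delta+n^{-1/2})+C\exp(-e^{-C/h}t)$$
for all $t$, whenever $h\le h_0$ and $nh\ge C$ (Theorem 4.1). For $n=\infty$ the convergence is almost sure. The result extends to pairwise zero-sum games with any number of players, provided the particles are updated in sufficiently many batches.
3. For two players, the long-run probability of being away from equilibrium is at most $(nh)^{-(\kappa_*+o(1))/(2h)}$. The exponent $\kappa_*$ is the value of a control problem for the linearised flow, and it is optimal (Theorem 5.1).

None of these statements requires any information on the other attractors of the mean-field flow.

The mechanism is a comparison of costs in the manner of Freidlin and Wentzell [FW12]. An atypical schedule can steer any state towards the equilibrium, and such a schedule has probability at least $e^{-C/h}$. The equilibrium, on the other hand, is stationary under every schedule. To leave it, the schedule must amplify a small fluctuation of the particles for a long time, which is much less likely.

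Several ingredients come from earlier work. Coin-flip updates were studied for finite-dimensional nonconvex-strongly-concave problems in [SCP22]. Benaïm and Strickler [BS19] showed that finite-dimensional randomly switched flows converge to a common zero that is stable and accessible. Power-law tails caused by random products go back to Kesten [Kes73]. Our linear estimate uses the zero-sum cancellation of [SSMC26, WC26], and our steering schedules use Lyapunov functions from [Lu23] and [HH05]. The main new step is a bound on moments of order $1/h$. It absorbs the exponentially long excursions and gives an error that is uniform in time, step size and number of particles.

The results have limitations. The constants are not explicit, and the waiting time $e^{C/h}$ cannot be avoided when the mean-field flow has a second attractor (Remark 4.6). We do not decide the question of [SSMC26] for perfectly synchronous updates. It also remains open whether batches are needed for three or more players.

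### Notation

The strategy spaces are flat tori $\mathcal X_i=\mathbb T^{d_i}$, $i=1,\dots,N$, and $\mathcal P=\prod_i\mathcal P(\mathcal X_i)$. Fix an integer $s>3+\max_i d_i/2$. For a tuple of distributions $e=(e_1,\dots,e_N)$, let $\|e\|_r$ be the product Sobolev norm of order $r$, defined by Fourier series. Set $\|e\|=\|e\|_{-s}$. The corresponding Hilbert space is $H$, and $H_0$ is the subspace where each component has total mass zero. The set $\mathcal P$ is compact in $H$, and the norm metrises weak convergence on it. The map sending $x$ to the Dirac mass at $x$ is $C^3$ with values in $H^{-s}$.

We write $R(\cdot|\cdot)$ for relative entropy, $\mathrm{Ent}\,\mu=\int\mu\log\mu$, and $\rho(\cdot)$ for the spectral radius. Constants $c,C>0$ may change from line to line. They may depend on the game, the temperature, $s$ and the law $Q$ introduced below, but never on $n,h,\delta$ or the initial condition.

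## 2. Definitions and model setup

Let $l_{ij}:\mathcal X_i\times\mathcal X_j\to\mathbb R$ satisfy $l_{ii}=0$ and $l_{ij}(x,y)=-l_{ji}(y,x)$. The main case is $N=2$, where $l=l_{12}$ is the loss of the game. For $\gamma=(\mu_1,\dots,\mu_N)$, the expected loss of player $i$ and the NI error are
$$V_i(\gamma)(x)=\sum_j\int l_{ij}(x,y)\,\mu_j(dy),\qquad NI(\gamma)=\sum_i\big(\langle V_i(\gamma),\mu_i\rangle-\min V_i(\gamma)\big).$$
For smooth losses, $V_i$ extends to a bounded linear map from $H$ to every $C^k$. In particular, $NI$ is Lipschitz on $\mathcal P$. The zero-sum property reads
$$\sum_i\langle V_i(e),f_i\rangle=-\sum_i\langle V_i(f),e_i\rangle,\qquad e,f\in H.\tag{2.1}$$

Fix $\beta>0$ and put $B_i(e,f)=\nabla\cdot(e_i\nabla V_i(f))$. The mean-field Langevin descent-ascent equation is
$$\partial_t\mu_i=F_i(\gamma):=\beta^{-1}\Delta\mu_i+B_i(\gamma,\gamma),\qquad i=1,\dots,N.\tag{2.2}$$

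The Gibbs response of player $i$ is $\hat\mu_i=e^{-\beta V_i(\gamma)}/Z_i(\gamma)$. By Schauder's theorem there is a point $\gamma^*=(\mu_i^*)$ at which every strategy equals its Gibbs response. This is the regularised equilibrium, and $NI(\gamma^*)\to0$ as $\beta\to\infty$ [DEJ+20, LM25]. We have
$$\Psi(\gamma):=\sum_iR(\mu_i|\hat\mu_i)=\sum_i\big(\mathrm{Ent}\,\mu_i+\log Z_i(\gamma)\big)\ge\sum_iR(\mu_i|\mu_i^*).\tag{2.3}$$
The equality follows from (2.1). For the inequality, use $\log Z_i(\gamma)\ge-\mathrm{Ent}\,\mu_i^*-\beta\langle V_i(\gamma),\mu_i^*\rangle$, then (2.1) and $\Psi(\gamma^*)=0$. In particular, $\gamma^*$ is unique. Note that $F_i(\gamma^*)=0$ for each $i$ separately.

We now define the algorithm. Time is divided into turns of length $h\le1$. Let $\sigma_0,\sigma_1,\dots$ be i.i.d. with law $Q$ on $\{0,1\}^N$, and set $a(t)=\sigma_{\lfloor t/h\rfloor}$. Player $i$ is active when $a_i(t)=1$. Choose an Euler step $\delta\in\{h,h/2,h/3,\dots\}$ and write $t_\delta=\delta\lfloor t/\delta\rfloor$. We also allow $\delta=0$, with $t_\delta=t$. The particles solve
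$$dX^{i,j}_t=a_i(t)\Big(-\nabla V_i(\gamma^n_{t_\delta})(X^{i,j}_{t_\delta})\,dt+\sqrt{2\beta^{-1}}\,dW^{i,j}_t\Big),\qquad j=1,\dots,n.\tag{2.4}$$
Here $\gamma^n_t=(\mu^n_{i,t})_i$ is the tuple of empirical measures, and the $W^{i,j}$ are independent Wiener processes, independent of $a$. Initial positions are deterministic unless stated otherwise.

For $N=2$ and $a\equiv(1,1)$, this is the system studied in [NN22] if $\delta=0$, and its Euler scheme if $\delta=h$. Our two main examples are the following.

- *Dropped updates.* Each player independently skips each turn with probability $\vartheta\in(0,1)$, however small.
- *Random scan.* In each turn one player, chosen uniformly, is active.

In both examples all entries of $\bar\alpha=\mathbb E\sigma_0$ are equal. The following assumption is in force throughout.

**Assumption 2.1.** The losses are smooth, and $Q$ gives positive probability to each coordinate vector. Moreover, either $N=2$, or
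$$\varrho:=\beta^2\max_i\sum_j\|l_{ij}\|_\infty^2<1.$$

The last condition can be arranged for any game and any $\beta$. Split the particles of each player into $m$ equal batches and schedule the batches separately. This is a game with $Nm$ players and losses $l_{ij}/m$, so $\varrho$ is divided by $m$. The drift of each particle is unchanged.

## 3. An LDP for the randomly scheduled dynamics

Let $\mathcal A_T$ be the set of measurable schedules $\alpha:[0,T]\to[0,1]^N$, and write $A_i(t)=\int_0^t\alpha_i$. We metrise $\mathcal A_T$ by the uniform distance between the functions $A$. This gives the weak-$*$ topology, so $\mathcal A_T$ is compact. To compare schedules of different lengths we extend them by zero.

Let $\Phi_t(\alpha,\gamma)\in\mathcal P$ be the solution, started from $\gamma$, of
$$\partial_t\mu_i=\alpha_i(t)F_i(\gamma_t).\tag{3.1}$$
It is given by the laws of a McKean-Vlasov equation with Lipschitz coefficients. Let $U_t(\alpha):H_0\to H_0$ be the solution operator of the linearisation at $\gamma^*$,
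$$\partial_te_i=\alpha_i(t)\big(L_ie_i+B_i(\gamma^*,e)\big),\qquad L_if=\beta^{-1}\nabla\cdot\big(\mu_i^*\nabla(f/\mu_i^*)\big).\tag{3.2}$$

The cost of a schedule is
$$S_T(\alpha)=\int_0^T\Lambda^*(\alpha(t))\,dt,\qquad \Lambda^*(x)=\sup_{y\in\mathbb R^N}\big(x\cdot y-\log\mathbb Ee^{y\cdot\sigma_0}\big).$$
Hoeffding's lemma gives
$$\Lambda^*(x)\ge2\max_i|x_i-\bar\alpha_i|^2.\tag{3.3}$$
By Mogulskii's theorem [DZ98, Theorem 5.1.2], the random schedule $a$ satisfies an LDP on $\mathcal A_T$ as $h\to0$, with speed $1/h$ and good rate function $S_T$.

**Theorem 3.1.** *Suppose that $h\to0$, $nh\to\infty$ and $\gamma_0^n\to\gamma_0$. Then $\gamma^n$ satisfies an LDP on $C([0,T]:\mathcal P)$ with speed $1/h$ and rate function*
$$I(\theta)=\inf\{S_T(\alpha):\Phi(\alpha,\gamma_0)=\theta\}.$$
*The NI error satisfies the LDP on $C([0,T]:\mathbb R)$ obtained from $I$ by contraction.*

The only zero of $I$ is $\Phi(\bar\alpha,\gamma_0)$. In our two examples this is the solution of (2.2), up to a constant change of time. The deviations described in [NN22] have speed $n\gg1/h$ and are invisible here.

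The proof uses two lemmas, which are also needed later.

**Lemma 3.2.** *Fix $T>0$.*

*(a) For $\alpha\in\mathcal A_T$, $t\le T$ and $\gamma,\gamma'\in\mathcal P$, we have $\|U_t(\alpha)\|\le C_T$ and*
$$\|\Phi_t(\alpha,\gamma)-\Phi_t(\alpha,\gamma')\|\le C_T\|\gamma-\gamma'\|,$$
$$\|\Phi_t(\alpha,\gamma)-\gamma^*-U_t(\alpha)(\gamma-\gamma^*)\|\le C_T\|\gamma-\gamma^*\|^2.$$

*(b) The map $\Phi:\mathcal A_T\times\mathcal P\to C([0,T]:\mathcal P)$ is continuous.*

*(c) The function $\alpha\mapsto\|U_T(\alpha)\|$ is upper semicontinuous. If $\min_iA_i(T)>0$, then $U_T(\alpha)$ is compact and $U_T$ is continuous at $\alpha$ in operator norm.*

*Proof.* Let $P_t=e^{t\Delta/\beta}$. The solution of $\partial_tf_i=\alpha_i(\beta^{-1}\Delta f_i+g_i)$ is
$$f_i(t)=P_{A_i(t)}f_i(0)+\int_0^t\alpha_i(u)P_{A_i(t)-A_i(u)}g_i(u)\,du.\tag{3.4}$$
We have $\|P_tf\|_{r+k}\le C_Tt^{-k/2}\|f\|_r$ for $k\ge0$ and $t\le T$, and also $\|B(e,f)\|_{-s-1}\le C\|e\|\|f\|$.

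The kernel $\alpha_i(u)(A_i(t)-A_i(u))^{-1/2}$ has integral at most $2\sqrt\tau$ over $[t-\tau,t]$. Induction over short intervals therefore gives a Gronwall inequality that is uniform in $\alpha$: for bounded $\varphi\ge0$,
$$\varphi(t)\le b+C\sum_i\int_0^t\frac{\alpha_i(u)\varphi(u)\,du}{\sqrt{A_i(t)-A_i(u)}}\ \text{ on }[0,T]\quad\Longrightarrow\quad\varphi\le C_Tb.\tag{3.5}$$
The same estimates give well-posedness of (3.2). Apply (3.4) and (3.5) to a solution of (3.2), to the difference of two solutions of (3.1), and to the linearisation error. The last has the additional source $B(\Phi-\gamma^*,\Phi-\gamma^*)$. This proves (a).

The map $F:\mathcal P\to H$ is continuous and bounded. The paths $\Phi(\alpha,\gamma)$ are thus uniformly Lipschitz with values in a compact set. If $(\alpha^k,\gamma^k)\to(\alpha,\gamma)$, every uniform limit point of the paths solves (3.1) with data $(\alpha,\gamma)$. Uniqueness gives (b).

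For (c), let $\alpha^k\to\alpha$, and let $v^k$ be unit vectors converging weakly to $v$. Use (3.4) to write $U_t(\alpha^k)v^k=D^k_tv^k+w^k(t)$, where $D^k_t=\mathrm{diag}(P_{A_i^k(t)})$. The $w^k$ are bounded in $H^{-s+1/2}$, and each Fourier coefficient is Lipschitz in $t$, uniformly in $k$. Hence they are precompact in $C([0,T]:H)$. Passing to the limit in (3.2), tested against smooth functions, identifies the limit. Since $D_T^k$ converges strongly,
$$U_T(\alpha^k)v^k=U_T(\alpha)v+D^k_T(v^k-v)+o(1)\quad\text{in }H.$$

If $\min_iA_i(T)>0$, the middle term tends to zero in norm. This gives compactness and norm continuity. Otherwise one component does not move, so $\|U_T(\alpha)\|\ge1$. The middle term still tends to zero weakly, and $D_T^k$ is a contraction. Therefore
$$\limsup_k\|U_T(\alpha^k)v^k\|^2\le\|U_T(\alpha)v\|^2+1-\|v\|^2\le\|U_T(\alpha)\|^2.\qquad\square$$

Set
$$\xi_T=\sup_{t\le T}\|\gamma^n_t-\Phi_t(a,\gamma_0^n)\|,\qquad\zeta_p=\delta+\sqrt{p/n}.$$

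**Lemma 3.3.** *For all $p\ge2$ we have $\mathbb E[\xi_T^p\mid a]^{1/p}\le C_T\zeta_p$, with $C_T$ independent of $p$.*

*Proof.* Condition on $a$. We use the following fact about a continuous Hilbert-valued martingale $M$ with $M_0=0$ whose quadratic variation grows at rate at most $v$. Itô's formula for $\|M\|^p$ gives $\|M_t\|_{L^p}^2\le(p-1)vt$, and Doob's inequality extends this to the running supremum, up to a factor $4$.

By Itô's formula,
$$d\mu^n_{i,t}=a_i\big(F_i(\gamma^n_t)+z_i(t)\big)dt+dM_i(t).$$
The Wiener processes are independent, so the quadratic variation of $M$ in $H^{-s+2}$ grows at rate at most $C/n$. The Euler remainder is given by
$$\langle\phi,z_i(t)\rangle=\frac1n\sum_j\nabla\phi(X^{i,j}_t)\cdot\big[\nabla V_i(\gamma^n_t)(X^{i,j}_t)-\nabla V_i(\gamma^n_{t_\delta})(X^{i,j}_{t_\delta})\big].$$
Replacing $\gamma^n_t$ by $\gamma^n_{t_\delta}$ in the bracket changes $z_i$ by at most $C\|\gamma^n_t-\gamma^n_{t_\delta}\|$. Both the modified remainder and the components of $\gamma^n_t-\gamma^n_{t_\delta}$ have the form
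$$\frac1n\sum_j\big[G_j(X^{i,j}_t)-G_j(X^{i,j}_{t_\delta})\big].$$
Here the $G_j$ are $H^{-s}$-valued functions, known at time $t_\delta$ and uniformly bounded in $C^2$. Such a sum is a drift of norm at most $C\delta$ plus a martingale with quadratic variation at most $C\delta/n$. It follows that
$$\xi'=\sup_{t\le T}\|M_t\|_{-s+2}+\int_0^T\|z(t)\|\,dt\quad\text{satisfies}\quad\|\xi'\|_{L^p}\le C_T\zeta_p.\tag{3.6}$$
Finally, $f=\gamma^n-\Phi(a,\gamma^n_0)-M$ satisfies (3.4) with $g=\beta^{-1}\Delta M+z+B(\gamma^n,\gamma^n)-B(\Phi,\Phi)$. By (3.5), $\xi_T\le C_T\xi'$. $\square$

*Proof of Theorem 3.1.* By Lemma 3.2(b) and the contraction principle, $\Phi(a,\gamma_0)$ satisfies the stated LDP. Lemma 3.3 with $p=1/h$ gives, for every $\varepsilon>0$,
$$h\log\mathbb P(\xi_T>\varepsilon)\le\log(C_T\zeta_{1/h}/\varepsilon)\to-\infty.$$
Together with Lemma 3.2(a), this shows that $\gamma^n$ and $\Phi(a,\gamma_0)$ are exponentially equivalent, so they satisfy the same LDP [DZ98, Theorem 4.2.13]. The last claim follows from the continuity of $NI$. $\square$

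## 4. Global convergence of the NI error

We now state the main result.

**Theorem 4.1.** *There are constants $c,C,h_0>0$ with the following property. If $h\le h_0$ and $nh\ge C$, then for all initial positions, all $t\ge0$ and all $2\le p\le c/h$,*
$$\big(\mathbb E\|\gamma^n_t-\gamma^*\|^p\big)^{1/p}\le C\Big(\delta+\sqrt{p/n}\Big)+C\exp\big(-e^{-C/h}t\big).$$
*The same bound holds with $|NI(\gamma_t^n)-NI(\gamma^*)|$ in place of $\|\gamma^n_t-\gamma^*\|$.*

The constant in front of the first term does not depend on $h$, although excursions may last for a time $e^{C/h}$. The natural tuning $\delta=h=n^{-1/2}$ of the Euler scheme satisfies the hypotheses for large $n$.

Two other choices are of interest. With $h=h_0$ fixed, accuracy $\varepsilon$ is reached with $O(\varepsilon^{-2})$ particles and $O(\varepsilon^{-1}\log(1/\varepsilon))$ Euler steps. With $h=(\log n)^{-1/2}$ and $\delta\le n^{-1/2}$, the scaling limit in our two examples is (2.2), and yet the error is $O(n^{-1/2})$ from time $n^{o(1)}$ onwards.

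The next two lemmas concern leaving the equilibrium and returning to it. Call $\kappa>0$ *subcritical* if there are $c,C>0$ such that
$$\|U_T(\alpha)\|\le C\exp\big(-cT+S_T(\alpha)/\kappa\big)\quad\text{for all }T>0,\ \alpha\in\mathcal A_T.\tag{4.1}$$
Amplifying a perturbation by a large factor $K$ then costs at least $\kappa\log(K/C)$.

**Lemma 4.2.** *There is a subcritical $\kappa_0>0$.*

*Proof.* Let $\lambda>0$ be the smallest of the spectral gaps of the $L_i$. Each $L_i$ is elliptic and self-adjoint in $L^2(1/\mu_i^*)$. Hence $\|e^{tL_i}\|\le Ce^{-\lambda t}$ on distributions of mass zero in $H^{-s}$.

For smooth $e\in H_0$, write $e_i=-\nabla\cdot(\mu_i^*\nabla\psi_i)$ and set
$$E_i=\int|\nabla\psi_i|^2d\mu_i^*,\qquad|e|_*^2=\sum_iE_i/\bar\alpha_i.$$
This norm is equivalent to $\|\cdot\|_{-1}$. The Poincaré inequality gives $\beta^{-1}\int e_i^2/\mu_i^*\ge\lambda E_i$. Testing (3.2) with $\psi_i$, we get
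$$\frac12\frac{d}{dt}|e|_*^2\le-\sum_i\frac{\alpha_i}{\bar\alpha_i}\big(\lambda E_i+\langle V_i(e),e_i\rangle\big).\tag{4.2}$$
By (2.1), the interaction terms cancel when $\alpha=\bar\alpha$. The right-hand side is therefore at most $\omega'(t)|e|_*^2$, where
$$\omega(t)=-\lambda_0t+C_*\int_0^t\max_i|\alpha_i-\bar\alpha_i|,\qquad\lambda_0=\lambda\min_i\bar\alpha_i,$$
for some $C_*\ge\lambda$.

To pass to $H$, write $e=g+f$ with $g_i(t)=e^{A_i(t)L_i}e_i(0)$. Since $-\lambda A_i(t)\le\omega(t)$, we have $\|g(t)\|\le Ce^{\omega(t)}\|e(0)\|$. The function $f$ starts from zero and solves (3.2) with the additional source $(\alpha_iB_i(\gamma^*,g))_i$. This source has $|\cdot|_*$-norm at most $C\|g\|$. Duhamel's formula gives $|f(T)|_*\le CTe^{\omega(T)}\|e(0)\|$, and by density
$$\|U_T(\alpha)\|\le C(1+T)e^{\omega(T)}.$$
By (3.3) and Young's inequality, $\omega(T)\le-\lambda_0T/2+CS_T(\alpha)$. This proves (4.1). $\square$

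**Lemma 4.3.** *For every $r>0$ there is $T_*(r)$ with the following property. For all $T\ge T_*(r)$ and $\gamma\in\mathcal P$, some $\alpha\in\mathcal A_T$ with $\sum_i\alpha_i\equiv1$ satisfies $\|\Phi_T(\alpha,\gamma)-\gamma^*\|\le r$.*

*Proof.* The drifts are bounded in every $C^k$. Under a fixed constant schedule with positive entries, the densities at times $t\ge1$ are therefore smooth and bounded above and below, uniformly in $\gamma$ and $t$. By the Holley-Stroock perturbation principle, all Gibbs responses satisfy a logarithmic Sobolev inequality with a common constant.

*The case $N=2$.* We follow the argument of [Lu23]. Write $\gamma=(\mu,\nu)$, and let $\tilde\mu$ be the Gibbs response of the first player to $\hat\nu$. Define
$$\Psi_1=\mathrm{Ent}\,\mu+\log Z_2(\gamma)-\mathrm{Ent}\,\mu^*-\log Z_2(\gamma^*),\qquad\Psi_2=R(\nu|\hat\nu).$$
The function $\log Z_2$ is convex in $\mu$, with derivative $-\log\tilde\mu$ up to a constant. Its tangent inequalities at $\mu^*$ and at $\mu$ give
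$$R(\mu|\mu^*)\le\Psi_1\le R(\mu|\tilde\mu).$$

Let $u=\log(\tilde\mu/\hat\mu)$, which equals $\beta\int l(\cdot,y)(\nu-\hat\nu)(dy)$ up to a constant. Put
$$D=\|\nabla u\|_\infty,\qquad G=\|\nabla\log(\mu/\tilde\mu)\|_{L^2(\mu)},\qquad\mathcal I=\int|\nabla\log(\nu/\hat\nu)|^2d\nu.$$
Along (3.1) we have $\dot\Psi_1=\langle\log(\mu/\tilde\mu),\dot\mu\rangle$ and $\dot\Psi_2=\langle\log(\nu/\hat\nu),\dot\nu\rangle-\langle u,\dot\mu\rangle$. Hence
$$\beta(\dot\Psi_1+\dot\Psi_2)\le-\alpha_1(G^2-2GD-D^2)-\alpha_2\mathcal I\le-\tfrac12\alpha_1G^2+3\alpha_1D^2-\alpha_2\mathcal I.$$
Pinsker's inequality gives $D^2\le C\Psi_2$. The logarithmic Sobolev inequality gives $G^2\ge c\Psi_1$ and $\mathcal I\ge c\Psi_2$. Take a small constant $\alpha_1>0$ and $\alpha_2=1-\alpha_1$. Then $\Psi_1+\Psi_2$ decays exponentially after time $1$, uniformly in $\gamma$. Thus $\mu\to\mu^*$ uniformly, and consequently $\hat\nu\to\nu^*$ and $\nu\to\nu^*$.

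*The case $\varrho<1$.* Let $\gamma^{(i)}$ be $\gamma$ with $\mu_i$ replaced by $\hat\mu_i$. By Hoeffding's lemma and Pinsker's inequality,
$$\log\frac{Z_j(\gamma^{(i)})}{Z_j(\gamma)}\le-\beta\iint l_{ji}\,d\hat\mu_j\,d(\hat\mu_i-\mu_i)+\beta^2\|l_{ij}\|_\infty^2R(\mu_i|\hat\mu_i).$$
Sum over $i$ and $j$. The terms $\iint l_{ji}\,d\hat\mu_j\,d\hat\mu_i$ cancel by antisymmetry. Since $\mathrm{Ent}\,\hat\mu_j+\beta\langle V_j(\gamma),\hat\mu_j\rangle=-\log Z_j(\gamma)$, formula (2.3) gives, whenever $\Psi(\gamma)<\infty$,
$$\sum_i\big(\Psi(\gamma^{(i)})-\Psi(\gamma)\big)\le-(1-\varrho)\Psi(\gamma).$$
So some $i$ satisfies $\Psi(\gamma^{(i)})\le(1-\frac{1-\varrho}N)\Psi(\gamma)$.

If player $i$ moves alone for a time $t$, its density converges uniformly to $\hat\mu_i$ as $t\to\infty$, uniformly in $\gamma$. The resulting value of $\Psi$ is then $\Psi(\gamma^{(i)})+o(1)$. Now use $\alpha_i\equiv1/N$ for a time $T-kt\ge1$, which makes $\Psi$ uniformly bounded. Follow this by $k$ single-player moves chosen as above. For large $k$ and $t$, the final value of $\Psi$ is as small as we wish, and (2.3) concludes the proof. $\square$

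*Proof of Theorem 4.1.* Let $\kappa$ be any subcritical number; the constants below depend on it. Put $\bar p=\kappa/h$ and $e_t=\gamma^n_t-\gamma^*$. Throughout, $h$ is small and $nh$ is large. For $T>0$ write $T_h=h\lceil T/h\rceil$. The particle positions at times $kT_h$ form a Markov chain.

*Step 1: contraction near the equilibrium.* Given $\eta>0$, use (4.1) to choose $T$ with $\|U_T(\alpha)\|\le\eta e^{S_T(\alpha)/\kappa}$ for all $\alpha$. Varadhan's upper bound for bounded upper semicontinuous functions [DZ98, Lemma 4.3.6] applies by Lemma 3.2. It gives
$$\limsup_{h\to0}h\log\mathbb E\big(\|U_T(a)\|+\eta\big)^{\bar p}\le\sup_\alpha\big[\kappa\log(\|U_T(\alpha)\|+\eta)-S_T(\alpha)\big]\le\kappa\log2\eta.$$
Also, $\|U_{T_h}(a)\|\le C\|U_T(a)\|$ with $C$ independent of $T$. We may therefore fix $\eta$ and $T$ such that $\|U_{T_h}(a)\|$ has $L^{\bar p}$-norm at most $1/4$ for small $h$.

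By Lemmas 3.2(a) and 3.3, there is $r>0$ such that, for $\|e_0\|\le r$ and $2\le p\le\bar p$,
$$(\mathbb E\|e_{T_h}\|^p)^{1/p}\le\tfrac12\|e_0\|+C\zeta_p.$$
By convexity,
$$\mathbb E\|e_{T_h}\|^p\le\tfrac12\|e_0\|^p+(C\zeta_p)^p\qquad\text{if }\|e_0\|\le r.\tag{4.3}$$

*Step 2: return from anywhere.* Fix an integer $J\ge1$ with $JT\ge T_*(r/4)$. Given $\gamma^n_0$, take the schedule $\alpha$ of Lemma 4.3 on $[0,JT_h]$. Round it by giving each turn to a single player, namely the one furthest behind its target $A_i$ for the end of that turn. The rounded schedule is within distance $Ch$ of $\alpha$.

By the uniform continuity of $\Phi$ on $\mathcal A_{J(T+1)}\times\mathcal P$, the rounded schedule leads to within $3r/8$ of $\gamma^*$ for small $h$. By Assumption 2.1 it occurs with probability at least $e^{-C/h}$. Given that it occurs, Lemma 3.3 shows that $\xi_{JT_h}\le r/8$ with probability at least $1/2$. Thus, for all initial positions,
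$$\mathbb P(\|e_{JT_h}\|\le r/2)\ge q:=\tfrac12e^{-C/h}.\tag{4.4}$$

*Step 3: the moment of order $\bar p$.* Set $Y_k=(\|e_{kT_h}\|\wedge r)^{\bar p}$, and let $b=(C\zeta_{\bar p})^{\bar p}$ be the last term in (4.3). For all initial positions, $\mathbb EY_1\le Y_0+b$. If $\|e_0\|\le r$, then (4.3) gives $\mathbb EY_J\le Y_0/2+Jb$. If $\|e_0\|>r$, then (4.4) gives $\mathbb EY_J\le(1-q/2)Y_0$. In both cases,
$$\mathbb EY_J\le(1-q/2)Y_0+Jb.$$
Iteration yields $\mathbb EY_k\le2r^{\bar p}e^{-qk/(2J)}+3Jb/q$. Since $\bar p=\kappa/h$, we have $3J/q\le C^{\bar p}$. The exponentially long return time thus only changes a constant:
$$\mathbb E\big(\|e_{kT_h}\|\wedge r\big)^{\bar p}\le2r^{\bar p}e^{-qk/(2J)}+(C\zeta_{\bar p})^{\bar p}.\tag{4.5}$$

*Step 4: lower moments.* By (4.5), for some constant $C_0$,
$$\mathbb P(\|e_{kT_h}\|>r)\le2e^{-qk/(2J)}+(C_0\zeta_{\bar p})^{\bar p}.$$
For small $h$ and large $nh$ we have $C_0\zeta_{\bar p}\le1/e$. The derivative of $p\mapsto p\log(C_0\zeta_p)$ is at most $\log(C_0\zeta_p)+1/2$, which is negative on $[2,\bar p]$. Hence $(C_0\zeta_{\bar p})^{\bar p}\le(C_0\zeta_p)^p$ on that interval.

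Since $\mathcal P$ is bounded, (4.3) shows that $w_k=\mathbb E\|e_{kT_h}\|^p$ satisfies
$$w_{k+1}\le\tfrac12w_k+(C\zeta_p)^p+C^pe^{-qk/(2J)}.$$
As $e^{-q/(2J)}\ge3/4$, it follows that $w_k^{1/p}\le C\zeta_p+Ce^{-qk/(2J\bar p)}$. Moreover, $q/(2J\bar pT_h)\ge e^{-C/h}$ for a larger $C$. This proves the theorem at the times $kT_h$. Lemmas 3.2(a) and 3.3 cover the intermediate times, and the last claim holds because $NI$ is Lipschitz. $\square$

A first consequence is that the question of Wang and Chizat has a positive answer for the randomly scheduled mean-field equation.

**Corollary 4.4.** *There are $c,h_0>0$ such that, for $h\le h_0$ and every $\gamma_0\in\mathcal P$, the flow $\gamma_t=\Phi_t(a,\gamma_0)$ satisfies*
$$\limsup_{t\to\infty}\frac1t\log\|\gamma_t-\gamma^*\|\le-c\quad\text{almost surely.}$$

*Proof.* The preceding proof applies with $\xi_T=0$ and $\zeta_p=0$. By (4.5) and the Borel-Cantelli lemma, $e_{kT_h}\to0$ almost surely. For large $k$, Lemma 3.2(a) then gives
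$$\|e_{(k+1)T_h}\|\le(\|U^{(k)}\|+\tfrac14)\|e_{kT_h}\|,$$
where the $U^{(k)}$ are i.i.d. copies of $U_{T_h}(a)$. By Jensen's inequality, $\mathbb E\log(\|U^{(k)}\|+\frac14)\le-\log2$. The law of large numbers and Lemma 3.2(a) give the claim with $c=(\log2)/(T+1)$. $\square$

For finite $n$, the positions at times $kh$ satisfy Doeblin's condition. Indeed, after one turn for each player the transition density is bounded below. The chain therefore has a unique invariant law $\pi_n$, which also depends on $h$ and $\delta$. The ergodic theorem and Theorem 4.1 give the following.

**Corollary 4.5.** *If $h\le h_0$ and $nh\ge C$, then almost surely*
$$\lim_{K\to\infty}\frac1K\sum_{k<K}|NI(\gamma^n_{kh})-NI(\gamma^*)|\le C(\delta+n^{-1/2}).$$

**Remark 4.6.** Suppose that the mean-field flow has a trapping region away from equilibrium. By this we mean a nonempty open set $O\subset\mathcal P$ with $\gamma^*\notin\overline O$ and $\Phi_T(\bar\alpha,\overline O)\subset O$ for some $T>0$. By compactness, the algorithm started in $O$ is again in $O$ at time $T_h$, unless $a$ is a fixed distance from $\bar\alpha$ or $\xi_{T+1}$ exceeds a fixed constant. For small $h$ and large $nh$, both events have probability at most $e^{-c/h}$, by Mogulskii's theorem and Lemma 3.3 with $p=1/h$. For such a game the waiting time is thus exponential in $1/h$, as in Theorem 4.1.

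## 5. Large deviations in the long run

In this section $N=2$. Define
$$\kappa_*=\inf\Big\{\frac{S_T(\alpha)}{\log\rho(U_T(\alpha))}:\ T>0,\ \alpha\in\mathcal A_T,\ \rho(U_T(\alpha))>1\Big\},\qquad\inf\emptyset=\infty.$$
This is the least cost, per unit of logarithmic growth, of a periodic schedule that destabilises the equilibrium. Applying (4.1) to repetitions of a schedule shows that $\kappa_*\ge\kappa_0>0$.

If some $A_i(T)$ is zero, then $U_T(\alpha)$ is block triangular with spectral radius $1$. Both players are therefore active in every schedule entering the infimum.

**Theorem 5.1.** *Suppose that $h\to0$, $nh\to\infty$ and $\delta=O((nh)^{-1/2})$. For every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\frac h{\log(nh)}\log\pi_n\big(\|\gamma^n-\gamma^*\|>\varepsilon\big)\le-\frac{\kappa_*}2.\tag{5.1}$$
*The same bound holds for the event $|NI(\gamma^n)-NI(\gamma^*)|>\varepsilon$. Conversely, for every $\kappa>\kappa_*$ there is $\varepsilon>0$ such that*
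$$\liminf_{n\to\infty}\frac h{\log(nh)}\log\pi_n\big(\|\gamma^n-\gamma^*\|>\varepsilon\big)\ge-\frac\kappa2.\tag{5.2}$$

The tuning $\delta=h=n^{-1/2}$ is covered, and the speed is then of order $\sqrt n\log n$. The exponent depends only on $Q$ and the linearisation at $\gamma^*$. Limit cycles do not affect it, because the cost of returning from them is of the smaller order $1/h$.

For the upper bound we use the Berger-Wang formula [BW92], as extended by Shulman and Turovskii [ST00]. It states that if $\mathcal M$ is a norm-precompact set of compact operators on a Banach space, then
$$\lim_{k\to\infty}\sup_{K_j\in\mathcal M}\|K_1\cdots K_k\|^{1/k}=\limsup_{k\to\infty}\sup_{K_j\in\mathcal M}\rho(K_1\cdots K_k)^{1/k}.\tag{5.3}$$

**Lemma 5.2.** *Every $\kappa\in(0,\kappa_*)$ is subcritical.*

*Proof.* We first show that
$$\|U_T(\alpha)\|\le C\quad\text{whenever }\min_iA_i(T)\le1,\tag{5.4}$$
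with $C$ independent of $T$. Suppose that $A_1(T)\le1$. Duhamel's formula for (3.2) and the decay of $e^{tL_i}$ give
$$\|e_2(t)\|\le C\|e(0)\|+C\sup_{u\le t}\|e_1(u)\|,\qquad\|e_1(t)\|\le C\|e(0)\|+C\int_0^t\alpha_1\|e_2\|.$$
Gronwall's inequality yields (5.4).

Fix $\kappa'\in(\kappa,\kappa_*)$ and let
$$\mathcal M=\big\{e^{-S_T(\alpha)/\kappa'}U_T(\alpha):\ T>0,\ \alpha\in\mathcal A_T,\ \min_iA_i(T)=1\big\}.$$
By Lemma 3.2(c) these operators are compact, and those with $T\le T_0$ form a precompact set for each $T_0$. By (3.3) and Jensen's inequality, $S_T(\alpha)\to\infty$ as $T\to\infty$, uniformly over this family. By (5.4), the operators with $T>T_0$ then have uniformly small norm. Thus $\mathcal M$ is precompact.

A product of elements of $\mathcal M$ equals $e^{-S/\kappa'}U$ for the concatenated schedule. Since $\kappa'<\kappa_*$, its spectral radius is at most $1$. By (5.3), products of length $k$ have norm at most $C_\eta e^{\eta k}$, for every $\eta>0$.

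Any schedule on $[0,T]$ splits into at most $T$ pieces with $\min_iA_i=1$ and a final piece covered by (5.4). Hence
$$\|U_T(\alpha)\|\le C_\eta\exp\big(\eta T+S_T(\alpha)/\kappa'\big).$$
Take the geometric mean of this bound and (4.1) for $\kappa_0$, with weights $1-w$ and $w$. Choose $w>0$ such that $(1-w)/\kappa'+w/\kappa_0\le1/\kappa$, and then $\eta<wc$. The result is (4.1) for $\kappa$. $\square$

*Proof of Theorem 5.1.* Let $\kappa<\kappa_*$. By Lemma 5.2, the bound (4.5) holds with $\bar p=\kappa/h$. Integrate it against $\pi_n$ and let $k\to\infty$. Since $\zeta_{\bar p}\le C(nh)^{-1/2}$, Markov's inequality gives
$$\pi_n(\|\gamma^n-\gamma^*\|>\varepsilon)\le\big(C_{\kappa,\varepsilon}(nh)^{-1/2}\big)^{\kappa/h}.$$
This proves (5.1). The bound for the NI error follows because $NI$ is Lipschitz.

For (5.2), fix $T$ and $\alpha$ such that $U=U_T(\alpha)$ has spectral radius $\rho>1$ and $S=S_T(\alpha)<\kappa\log\rho$.

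*Step 1: an expanding cone.* The operator $U$ is compact. Let $\Pi$ be the real spectral projection for its eigenvalues of modulus $\rho$. Choose $\rho_2<\rho_1<\rho$, with $\rho_2$ larger than the spectral radius of $U$ on $\ker\Pi$, and choose $\eta>0$, in such a way that
$$2\eta\le\rho_1-\rho_2,\qquad S+\eta<\kappa\log(\rho_1-\eta).$$
There is an equivalent norm on $H_0$ of the form $|v|=\max(|\Pi v|,|v-\Pi v|)$ in which $U$ expands $\operatorname{ran}\Pi$ by at least $\rho_1$ and has norm at most $\rho_2$ on $\ker\Pi$. Let $\mathcal C=\{v:|v-\Pi v|\le|\Pi v|\}$. Then
$$v\in\mathcal C,\ \ |v'-Uv|\le\eta|v|\quad\Longrightarrow\quad v'\in\mathcal C,\ \ |v'|\ge(\rho_1-\eta)|v|.\tag{5.5}$$

*Step 2: the particle noise creates a perturbation in the cone.* Start the process from $\pi_n$ and write $e_t=\gamma^n_t-\gamma^*$. By Theorem 4.1, $\|e_0\|\le C(nh)^{-1/2}$ with probability at least $1/2$. Condition on such an initial state.

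Take a smooth $v\in H_0$ within $|\cdot|$-distance $1/8$ of a unit vector in $\operatorname{ran}\Pi$. Write $v_i=-\nabla\cdot(\mu_i^*w_i)$ with smooth vector fields $w_i$. Let $u=K(nh)^{-1/2}$, where the large constant $K$ and a small constant $\tau$ are chosen below. Condition also on the event that player 1 moves alone for a time $\tau_h=h\lceil\tau/h\rceil$, and that player 2 then does the same. This event has probability at least $e^{-C/h}$.

Let $\tilde{\mathbb P}$ be the law on $[0,2\tau_h]$ under which the active particles of player $i$ have the additional drift $uw_i/\tau_h$. By Girsanov's theorem, its relative entropy with respect to the conditioned original law is at most
$$Cnu^2/\tau=CK^2/(\tau h).$$

For large $n$ we have $u/\tau_h\le1$, so (3.6) still holds under $\tilde{\mathbb P}$. The equation for $e_i$ gains the source $a_i(u/\tau_h)(v_i-\nabla\cdot(e_iw_i))$. By (3.4) and (3.5),
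$$\sup_{t\le2\tau_h}\|e_t\|\le C(u+\|e_0\|+\xi').$$
At the final time, the source involving $v_i$ contributes $u\tau_h^{-1}\int_0^{\tau_h}P_tv_i\,dt=uv_i+O(u\tau)$ to (3.4). The first-order terms involving $e$ contribute at most $C\sqrt\tau\sup_t\|e_t\|$. Therefore
$$|e_{2\tau_h}-uv|\le C\sqrt\tau\,u+C(\|e_0\|+\xi'),$$
with $C$ independent of $\tau$ and $K$.

Choose $\tau$ small and then $K$ large. With $\tilde{\mathbb P}$-probability at least $1/2$, the right-hand side is at most $u/4$. On that event, $e_{2\tau_h}\in\mathcal C$ and $|e_{2\tau_h}|\ge u/2$. The entropy inequality
$$\log\mathbb P(E)\ge-\big(R(\tilde{\mathbb P}|\mathbb P)+\log2\big)/\tilde{\mathbb P}(E)$$
transfers this to the original law. Removing the conditioning, we obtain
$$\mathbb P\big(e_{2\tau_h}\in\mathcal C,\ |e_{2\tau_h}|\ge u/2\big)\ge e^{-C/h}.\tag{5.6}$$

*Step 3: the schedule amplifies the perturbation.* Consider a state with $e\in\mathcal C$ and $u/2\le|e|\le\varepsilon'$. Let $e'$ be the deviation a time $T_h$ later. By Lemma 3.2(a),
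$$|e'-Ue|\le C\|U_{T_h}(a)-U\|\,|e|+C|e|^2+C\xi_{T_h}.$$
We bound each of the three terms by $\eta|e|/3$.

By Lemma 3.2(c), the bound on the first term holds for small $h$ when $a$ lies in a fixed neighbourhood of $\alpha$. By Mogulskii's theorem, this has probability at least $e^{-(S+\eta)/h}$ for small $h$. The bound on the second term holds if $\varepsilon'$ is small. If $K$ was chosen large enough, Lemma 3.3 gives the bound on the third term with conditional probability at least $1/2$. Thus (5.5) applies with probability at least $\frac12e^{-(S+\eta)/h}$.

After at most $k_n=\lceil\log(2\varepsilon'/u)/\log(\rho_1-\eta)\rceil+1$ consecutive successes, $|e|$ exceeds $\varepsilon'$. By (5.6), the Markov property, stationarity and a union bound,
$$(k_n+1)\,\pi_n(|\gamma^n-\gamma^*|>\varepsilon')\ge e^{-C/h}\big(\tfrac12e^{-(S+\eta)/h}\big)^{k_n}.$$
Now $k_n/\log(nh)\to1/(2\log(\rho_1-\eta))$. The choice of $\eta$ and the equivalence of the norms give (5.2). $\square$

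We conclude by relating $\kappa_*$ to the parameters of the game. Let $\lambda$ be the spectral gap from Lemma 4.2, and set
$$\ell=\sup\|\nabla_x\nabla_yl\|_{\mathrm{op}},\qquad g=\sup\iint l(x,y)f_1(x)f_2(y)\,\mu_1^*(dx)\,\mu_2^*(dy).$$
The second supremum is over centred $f_i$ of unit norm in $L^2(\mu_i^*)$.

**Proposition 5.3.** *For the random scan, $\kappa_*\ge4\lambda/(\lambda^2+\ell^2)$. For any $Q$ satisfying Assumption 2.1, $\kappa_*<\infty$ if $\beta g>1$.*

*Proof.* For the random scan, a schedule of finite cost has $\alpha_1+\alpha_2=1$. Put $y=\alpha_1-\alpha_2$, so that $\Lambda^*(\alpha)\ge y^2/2$. Integration by parts gives $|\langle V_1(e),e_1\rangle|\le\ell\sqrt{E_1E_2}$. By (4.2) and the Cauchy-Schwarz inequality,
$$\frac d{dt}\log|e|_*\le-\frac\lambda2+\frac{|y|}2\cdot\frac{\lambda|E_1-E_2|+2\ell\sqrt{E_1E_2}}{E_1+E_2}\le-\frac\lambda2+\frac{|y|}2\sqrt{\lambda^2+\ell^2}\le\frac{\lambda^2+\ell^2}{8\lambda}\,y^2.$$
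When both players are active, the proof of Lemma 4.2 shows that $U_T(\alpha)$ is bounded from $\|\cdot\|$ to $|\cdot|_*$. Its spectral radius is then at most its operator norm for $|\cdot|_*$. Hence $\log\rho(U_T(\alpha))\le(\lambda^2+\ell^2)S_T(\alpha)/(4\lambda)$, which is the first claim.

For the second claim, let $G$ be the compact operator between the centred $L^2$ spaces defined by the bilinear form above, so that $\|G\|=g$. Let player 1 move alone for a time $t$, followed by player 2. This schedule has finite cost. As $t\to\infty$, its solution operator converges in norm to a compact operator. On relative densities $f_i=e_i/\mu_i^*$, the limit acts by
$$(f_1,f_2)\mapsto(-\beta Gf_2,\,-\beta^2G^*Gf_2).$$
It has the isolated eigenvalue $-\beta^2g^2$. If $\beta g>1$, the spectral radius therefore exceeds $1$ for large $t$. $\square$

As an example, take $l(x,y)=\cos x\cos y$. The equilibrium is uniform and $g=1/2$. With synchronous updates and $\delta=0$, the drift of the particle system is divergence free. The invariant law is then a product of uniform laws, and by Sanov's theorem long-run deviations have speed $n$. With a random schedule and $\beta>2$, Theorem 5.1 shows that they have the smaller speed $h^{-1}\log(nh)$. A random schedule thus gives convergence for every game, and $\kappa_*$ quantifies the heavier tails that can come with it.
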